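\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oT}{\overline{\mathcal{T}}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\eapp}{\epsilon_{approx}}
\newcommand{\eopt}{\epsilon_{opt}}

\title{Optimal Oracle Inequalities for $(f,\Gamma)$-GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(f,\Gamma)$-GAN fits a generator to data by minimizing a divergence built from a convex function $f$ and a discriminator space $\Gamma$. The known error bounds for these methods decay no faster than $n^{-1/2}$ in the sample size. They also require the range $B$ of the discriminators to lie below a threshold $B_f$, which is $\log 2$ for the Jensen-Shannon divergence. We overcome both limitations. First we prove a concentration inequality for every finite $B$, and show that for star-shaped $\Gamma$ the optimal leading constant is exactly $\max\{1,B/B_f\}$. Next, under a curvature condition and a variance condition, we replace the Rademacher complexities by offset complexities. This gives rates of order $k\log(n)/n$ for $k$-parameter discriminators when the model is well specified. Finally we prove a matching lower bound for every bounded, symmetric, star-shaped $\Gamma$. When the generator distributions are known, the minimax remainder at leading constant $1+\eta$ equals, up to constant factors, the worst-case offset complexity with offset $\eta$. The $(f,\Gamma)$-GAN attains it for all $\eta\in[0,1]$ simultaneously.
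\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) approximates a data distribution $Q$ by the law $P_\theta=(\Phi_\theta)_\#P_Z$ of transformed noise, with the quality of fit judged by a space $\Gamma$ of discriminators \citep{GAN}. Many such methods minimize one of the $(f,\Gamma)$-divergences of \citet{BDKPR}. Writing $Ph$ for $\int h\,dP$, these are
\begin{align}\label{eq:def}
D_f^\Gamma(Q\|P)\coloneqq\sup_{h\in\Gamma}\{Qh-\Lambda_f^P[h]\}\,,\qquad
\Lambda_f^P[h]\coloneqq\inf_{\nu\in\R}\{\nu+Pf^*(h-\nu)\}\,,
\end{align}
where $f$ is convex, $f(1)=0$, and $f^*$ is its Legendre transform. Replacing $\Lambda_f^P[h]$ by $Ph$ gives the integral probability metric (IPM) $d_\Gamma(Q,P)$.

In practice one minimizes an empirical version of \eqref{eq:def}, based on $n$ data points, $m$ noise samples, and a smaller space $\tG\subset\Gamma$. Call the result $\theta^*$ and put
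\begin{align}
D_\theta\coloneqq D_f^\Gamma(Q\|P_\theta)\,,\qquad D_*\coloneqq\inf_\theta D_\theta\,.
\end{align}
Building on the IPM theory of \citet{Huang}, \citet{Birrell} proved that, with probability at least $1-e^{-t}$ for $t\geq1$,
\begin{align}\label{eq:old}
D_{\theta^*}\leq D_*+C\left(\eapp+\eopt+\cR_{\tG,Q,n}+\cR_{\tG\circ\Phi,P_Z,m}+\sqrt{t/n}+\sqrt{t/m}\right).
\end{align}
Here $\cR$ is the Rademacher complexity, and $\eapp$, $\eopt$ are the discriminator approximation and optimization errors. The discriminators must take values in an interval of length $B<B_f$, where $B_f$ is determined by the domain of $f^*$; see Table \ref{table}.

This leaves two questions. The first is what happens when $B\geq B_f$. For the Jensen-Shannon (JS) divergence, that case already includes the $1$-Lipschitz functions on $[0,1]$. The second is whether \eqref{eq:old} has the right order. It gives the IPM rate, although $D_f^\Gamma$ can be much smaller than $d_\Gamma$. We answer both questions by comparing the objective at a discriminator $h$ with the objective at a shrunken copy $\lambda h$.

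\subsection{Summary of Results}
Let $\kappa\coloneqq\max\{1,B/B_f\}$. Theorem \ref{thm:global} extends \eqref{eq:old} to every finite $B$, with $D_*$ replaced by $\inf_\theta D^\Gamma_{\kappa f}(Q\|P_\theta)$. It needs neither strict convexity of $f$ nor any geometric property of $\Gamma$. For star-shaped $\Gamma$ the new oracle term is at most $\kappa D_*$, and Theorem \ref{thm:kappa} shows that the factor $\kappa$ cannot be lowered. In particular, \eqref{eq:old} fails in general when $B>B_f$.

Our main upper bound is Theorem \ref{thm:main}. Under Assumption \ref{as:fast}, which holds for all the usual smooth $f$ when $\Gamma$ is a bounded-Lipschitz or H\"older ball, it gives for each $\eta\in(0,1]$
\begin{align}\label{eq:intro}
D_{\theta^*}\leq(1+\eta)\kappa D_*+C\Big(\eapp+\eopt+\cT_{\tG,Q,n}(\eta)+\frac{t}{\eta n}\Big)+CL_\eta^2\Big(\cT_{\tG\circ\Phi,P_Z,m}(\eta)+\frac{t}{\eta m}\Big)
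\end{align}
with probability at least $1-4e^{-t}$. The constant $L_\eta$ is always finite, and is bounded in $\eta$ when $B<B_f$. The offset complexity $\cT(\eta)$ is a Rademacher complexity in which each function is penalized by $\eta$ times its variance. It never exceeds $\cR+B/\sqrt n$ and is often far smaller.

Theorem \ref{thm:minimax} shows that the complexity term for the data in \eqref{eq:intro} is minimax optimal for each symmetric, star-shaped $\Gamma$ and each $\eta$, with no logarithmic loss. For example, for a H\"older ball of smoothness $q>d/2$ on $[0,1]^d$, the optimal remainder is of order
\begin{align}
\eta\,(n\eta^2)^{-2q/(2q+d)}\,,\qquad n^{-1/2}\leq\eta\leq1\,.
\end{align}
In the well-specified case the rate is therefore $n^{-2q/(2q+d)}$, whereas \eqref{eq:old} gives $n^{-1/2}$. No regularity of $Q$ is assumed. Reverse GANs are treated in Appendix \ref{app:reverse}.

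\subsection{Comparison with Earlier Error Bounds}
Our setting, and the splitting of the error into approximation, optimization and sampling terms, are taken from \citet{Birrell}. Other related work differs from ours as follows.
\begin{enumerate}
\item \citet{Puchkin} obtained a fast-rate oracle inequality in JS divergence for the original GAN, with parametric discriminators and generator densities that are Lipschitz in their parameters. That objective is curved under both $Q$ and $P_\theta$. The objective in \eqref{eq:def} has no curvature under $Q$, and without a further condition fast rates fail for it (Remark \ref{rem:variance}). We also need neither densities nor parametric classes.
\item The functional $\Lambda_f^P$ is an optimized certainty equivalent \citep{BenTal}. The uniform bounds for such functionals in \citet{Lee} and \citet{BirrellShen} use global Rademacher complexities, as does the bound for discriminator-refined models in \citet{Husain}. \citet{Chen} treat sample estimation of $\alpha$-divergences with unbounded Lipschitz discriminators, which we do not cover.
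\item Localization is a well-established technique \citep{BBM}. Offset complexities were developed for square-loss regression by \citet{LRS}, whose lower bound, like ours, hides random signs at unobserved points. \citet{LM} showed that leading constants above one permit faster remainders. Our contribution here is the two-sided determination of this tradeoff for $(f,\Gamma)$-GANs, class by class and uniformly in $\eta$.
\item Optimal leading constants for density estimation in total variation were found by \citet{BKM}. The constant $\kappa$ has a different cause, namely rare events that the noise sample misses. Two-point lower bounds involving the growth of $f$ also appear in robust optimization \citep{Li}.
\end{enumerate}

\section{Scaling Properties of $\Lambda_f^P$}\label{sec:Lambda}
This section collects the facts about $\Lambda_f^P$ that the error bounds rest on. The proofs are in Appendix \ref{app:proofs}.

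Let $f$ be a real-valued convex function on an open interval $I\subset(0,\infty)$, with $1\in I$ and $f(1)=0$. Using the left derivative $z_0\coloneqq f'_-(1)$, define
\begin{align}
f_0(x)\coloneqq f(x)-z_0(x-1)\geq0\,,\qquad \phi(u)\coloneqq\sup_{x\in I}\{ux-f_0(x)\}=f^*(u+z_0)-z_0\,.
\end{align}
The function $\phi$ is convex, lower semicontinuous and non-decreasing, with $\phi(0)=0$ and $\phi(u)\geq u$. A shift of $\nu$ shows that $f^*$ may be replaced by $\phi$ in \eqref{eq:def}. Set
\begin{align}
B_f\coloneqq\sup\{u:\phi(u)<\infty\}\,.
\end{align}
This equals $\lim_{x\to\infty}f_0(x)/x$ if $I$ is unbounded, and $\infty$ otherwise. We assume $B_f>0$, which excludes only those $f$ that are affine on $[1,\infty)$. For $0<u<B_f$, let $L(u)\in[1,\infty)$ be the Lipschitz constant of $\phi$ on $(-\infty,u]$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Divergence & $f(x)$ & $\phi(u)$ for $u<B_f$ & $B_f$\\
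\midrule
JS & $x\log x-(x+1)\log\frac{1+x}{2}$ & $-\log(2-e^u)$ & $\log2$\\
Squared Hellinger & $(\sqrt x-1)^2$ & $u/(1-u)$ & $1$\\
Reverse KL & $-\log x$ & $-\log(1-u)$ & $1$\\
Total variation & $|x-1|/2$ & $\max\{u,0\}$ & $1$\\
KL & $x\log x$ & $e^u-1$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{The threshold $B_f$ for several divergences. The bound \eqref{eq:old} requires $B<B_f$.}\label{table}
\end{table}

Fix $\alpha<\beta$ and put
\begin{align}
B\coloneqq\beta-\alpha\,,\qquad B_*\coloneqq\min\{B,B_f\}\,,\qquad\kappa=B/B_*\,.
\end{align}
For $s\in(0,1]$, replacing $f$ by $f/s$ replaces $\phi$ by $\phi_s(u)\coloneqq\phi(su)/s$. Convexity gives $\phi_s\leq\phi$, and
\begin{align}\label{eq:scale}
\Lambda^P_{f/s}[h]=s^{-1}\Lambda_f^P[sh]\,.
\end{align}

\begin{lemma}\label{lem:basic}
Let $P$ be a probability measure and let $h,\tilde h$ be measurable with values in $[\alpha,\beta]$. Then
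\begin{align}
\Lambda_f^P[h]=\inf_{\nu\in[\alpha,\beta]}\{\nu+P\phi(h-\nu)\}\in[Ph,\beta]\,,\qquad
|\Lambda_f^P[h]-\Lambda_f^P[\tilde h]|\leq\|h-\tilde h\|_\infty\,.
\end{align}
\end{lemma}

We call $f$ \emph{curved} if it is $C^2$ near $1$ and $f''(1)>0$. In that case $\phi'$ is the inverse of $f_0'$ near $0$, so there are $u_0\in(0,B_f)$ and $c_0>0$ such that
\begin{align}\label{eq:curved}
\tfrac12\leq\phi'\leq2\quad\text{and}\quad c_0\leq\phi''\leq2c_0\quad\text{on }[-u_0,u_0]\,.
\end{align}
We then set $s_0\coloneqq\min\{1,u_0/B\}$ and $\gamma\coloneqq c_0s_0^2/2$. The first part of the next lemma drives the fast rates. The other two parts are used for the lower bound.

\begin{lemma}\label{lem:curv}
Let $f$ be curved and let $h$ be measurable with values in $[\alpha,\beta]$.
\begin{enumerate}
\item For $s\in(0,1]$ and $|u|\leq B$ we have $\phi_s(u)+\gamma(1-s)u^2\leq\phi(u)$. Consequently, for every $P$,
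\begin{align}\label{eq:gap}
\Lambda^P_{f/s}[h]+\gamma(1-s)\Var_Ph\leq\Lambda_f^P[h]\,.
\end{align}
\item For $s\in(0,s_0]$ and every $P$ we have $\Lambda_f^P[sh]\leq sPh+c_0s^2\Var_Ph$.
\item For every $Q$ and $s\in(0,s_0]$ there is a probability measure $P^s$, with $Q/2\leq P^s\leq2Q$, such that $g=sh$ maximizes $Qg-\Lambda_f^{P^s}[g]$ over all bounded measurable $g$. The maximum $d(s)$ is continuous in $s$, and
\begin{align}
c_1s^2\Var_Qh\leq d(s)\leq c_2s^2\Var_Qh\,,\qquad c_1\coloneqq c_0/4\,,\quad c_2\coloneqq2^{11}c_0\,.
\end{align}
\end{enumerate}
\end{lemma}

We next introduce the empirical processes that control the sampling error.

\begin{definition}\label{def:T}
Let $\Psi$ be a nonempty class of measurable functions with values in $[\alpha,\beta]$. Let $Y_1,\dots,Y_n$ be i.i.d.\ from $P$, with empirical measure $P_n$, and let $\sigma_i$ be independent uniform signs. The Rademacher complexity is $\cR_{\Psi,P,n}\coloneqq\E\sup_\psi\frac1n\sum_i\sigma_i\psi(Y_i)$. For $b\geq0$ the offset complexity is
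\begin{align}
\cT_{\Psi,P,n}(b)\coloneqq\E\sup_{\psi\in\Psi,\,s\in[0,1]}\Big\{\frac sn\sum_{i=1}^n\sigma_i(\psi(Y_i)-P\psi)-bs^2\Var_P\psi\Big\}\,,
\end{align}
and $\oT_{\Psi,n}(b)\coloneqq\sup_P\cT_{\Psi,P,n}(b)$. For $\varphi:[-B,B]\to\R$ we also define
\begin{align}
U^\pm(b)&\coloneqq\sup_{\psi\in\Psi}\{\pm(P_n-P)\psi-b\Var_P\psi\}\,,\\
W^\pm(\varphi,b)&\coloneqq\sup_{\psi\in\Psi,\,\nu\in[\alpha,\beta]}\{\pm(P_n-P)\varphi(\psi-\nu)-bP(\psi-\nu)^2\}\,.
\end{align}
\end{definition}

The function $\cT$ is non-negative and non-increasing. Substituting $s/K$ for $s$ shows that
\begin{align}\label{eq:Tscale}
\cT(b/K)\leq K\,\cT(b)\qquad\text{for }K\geq1\,.
\end{align}

When $B>B_f$, the convergence of $\Lambda_f^{P_n}$ to $\Lambda_f^P$ is not uniform in $P$. The following one-sided comparisons take its place.

\begin{lemma}\label{lem:compare}
Suppose the sample has the following property, which is automatic when $B\leq B_f$:
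\begin{align}\label{eq:support}
\text{for all }\psi\in\Psi,\ \nu\in[\alpha,\beta]:\quad P(\psi-\nu>B_f)=0\ \Longrightarrow\ P_n(\psi-\nu>B_f)=0\,.
\end{align}
\begin{enumerate}
\item Let $\delta\geq0$ satisfy $0<B_*-\delta<B_f$. There are non-random $L(B_*-\delta)$-Lipschitz functions $\varphi_1,\varphi_2$ such that, for all $\psi\in\Psi$,
\begin{align}
\Lambda_f^{P_n}[\psi]\leq\Lambda_f^P[\psi]+\delta+W^+(\varphi_1,0)\,,\qquad
\Lambda_{\kappa f}^P[\psi]\leq\Lambda_f^{P_n}[\psi]+\kappa\delta+W^-(\varphi_2,0)\,.
\end{align}
\item Let $f$ be curved, and let
\begin{align}\label{eq:b}
0<\lambda<1\,,\qquad0<b\leq\min\{\gamma(1-\lambda)/2,\ 1/(4B),\ 1/2\}\,.
\end{align}
There are non-random $2L(\lambda B_*)$-Lipschitz functions $\varphi_1,\varphi_2$, vanishing at $0$, such that, for all $\psi\in\Psi$,
\begin{align}
\Lambda_{f/\lambda}^{P_n}[\psi]+b\Var_P\psi&\leq\Lambda_f^P[\psi]+W^+(\varphi_1,b)\,,\label{eq:comp1}\\
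\Lambda_{\kappa f/\lambda}^P[\psi]+b\Var_P\psi&\leq\Lambda_f^{P_n}[\psi]+W^-(\varphi_2,b)\,.\label{eq:comp2}
\end{align}
\end{enumerate}
\end{lemma}

The processes $U^\pm$ and $W^\pm$ are in turn controlled by the two complexities.

\begin{lemma}\label{lem:ULLN}
Let $\Psi$ be countable and let $\varphi$ be $L$-Lipschitz, with $L\geq1$. Omitting the subscripts $\Psi,P,n$, we have:
\begin{enumerate}
\item $\E U^\pm(0)\leq2\cR$, $\ \E W^\pm(\varphi,0)\leq2L\cR+LB/\sqrt n$, and $\cT(0)\leq\cR+B/\sqrt n$.
\item If $0<b\leq1/B$ then $\E U^\pm(b)\leq2\cT(b)$. If also $\varphi(0)=0$ and $t\geq1$, then each of the following four bounds holds with probability at least $1-e^{-t}$:
\begin{align}
U^\pm(b)\leq100\Big(\cT(b)+\frac t{bn}\Big)\,,\qquad W^\pm(\varphi,b)\leq120L^2\Big(\cT(b)+\frac t{bn}\Big)\,.
\end{align}
\end{enumerate}
\end{lemma}

\section{Optimal Error Bounds for $(f,\Gamma)$-GANs}
We now apply these lemmas to the GAN problem, and then show that the resulting bounds are sharp.

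\subsection{Error Decomposition}
The first assumption is that of \citet{Birrell}, with the conditions of strict convexity and $B<B_f$ removed.

\begin{assumption}[GAN Setting]\label{as:basic}
Let $f$ be as in Section \ref{sec:Lambda}.
\begin{enumerate}
\item $\mathcal X$ is a topological space with its Borel $\sigma$-algebra. If $B\geq B_f$, it is second countable.
\item $\tG\subset\Gamma$ are nonempty sets of continuous functions $\mathcal X\to[\alpha,\beta]$. Each has a countable subset that is sequentially dense in it for pointwise convergence.
\item $\Theta$ is a separable metric space, and $\Phi_\theta(z)\in\mathcal X$ is measurable in $z$ and continuous in $\theta$.
\item The samples $X_1,\dots,X_n\sim Q$ and $Z_1,\dots,Z_m\sim P_Z$ are independent. With $Q_n$ and $P_{\theta,m}$ the empirical measures of the $X_i$ and the $\Phi_\theta(Z_j)$, the estimator $\theta^*$ satisfies, for a constant $\eopt\geq0$,
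\begin{align}\label{eq:opt}
D_f^{\tG}(Q_n\|P_{\theta^*,m})\leq\inf_{\theta}D_f^{\tG}(Q_n\|P_{\theta,m})+\eopt\quad\text{a.s.}
\end{align}
\end{enumerate}
\end{assumption}

We write $m=\infty$ for the idealized case $P_{\theta,m}=P_\theta$, and we set
\begin{align}
\tG\circ\Phi\coloneqq\{h\circ\Phi_\theta:h\in\tG,\ \theta\in\Theta\}\,,\qquad
\eapp\coloneqq2\sup_{h\in\Gamma}\inf_{\tilde h\in\tG}\|h-\tilde h\|_\infty\,.
\end{align}
By Lemma \ref{lem:basic},
\begin{align}\label{eq:approx}
D_f^{\tG}\leq D_f^\Gamma\leq D_f^{\tG}+\eapp\,.
\end{align}
By dominated convergence, the suprema in Definition \ref{def:T} over $\Gamma$, $\tG$ and $\tG\circ\Phi$ can be restricted to fixed countable subclasses when $\varphi$ is continuous. Hence they are measurable, and Lemma \ref{lem:ULLN} applies to them.

The objective in \eqref{eq:def} is unchanged when a constant is added to $h$. Accordingly, we call $\Gamma$ \emph{star-shaped} if $sh\in\Gamma+\R$ for all $h\in\Gamma$ and $s\in[0,1]$, and \emph{balanced} if this holds for all $s\in[-1,1]$. For star-shaped $\Gamma$, \eqref{eq:scale} gives
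\begin{align}\label{eq:star}
0\leq D^\Gamma_{f/s}\leq s^{-1}D_f^\Gamma\qquad\text{for }s\in(0,1]\,.
\end{align}

\begin{assumption}[Fast-Rate Conditions]\label{as:fast}
The function $f$ is curved, $\Gamma$ is star-shaped, and there is $A\geq1$ such that
\begin{align}\label{eq:V}
\Var_Qh\leq A\,(\Var_{P_\theta}h+D_\theta)\qquad\text{for all }h\in\tG,\ \theta\in\Theta\,.
\end{align}
\end{assumption}

The space $\tG$ used for training need not be star-shaped. Condition \eqref{eq:V} often follows from the choice of $\Gamma$ alone.

\begin{lemma}\label{lem:V}
Let $\Gamma$ be star-shaped. Then \eqref{eq:V} holds in each of the following cases.
\begin{enumerate}
\item $Q\leq AP_\theta$ for all $\theta$.
\item There is $c>0$ with $c(h-\nu)^2\in\Gamma+\R$ for all $h\in\tG$ and $\nu\in[\alpha,\beta]$. In this case $A$ depends only on $f,B,c$, and the distributions are arbitrary.
\end{enumerate}
\end{lemma}
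\begin{proof}
Put $g=(h-P_\theta h)^2$, so that $\Var_Qh\leq Qg$. This proves the first case. In the second, let $u=\min\{1,B_f/2\}$. Since $\Gamma$ is star-shaped, we may decrease $c$ so that $cB^2\leq u$. Then
\[
cQg\leq D_\theta+\Lambda_f^{P_\theta}[cg]\leq D_\theta+P_\theta\phi(cg)\leq D_\theta+cL(u)\Var_{P_\theta}h\,.\qedhere
\]
\end{proof}

The second case covers balls in normed algebras of functions that contain the constants. Examples are bounded-Lipschitz balls, H\"older balls, and Sobolev balls of order above $d/2$ on $[0,1]^d$.

From now on $U^\pm$ refers to $(\tG,Q,n)$ and $W^\pm$ refers to $(\tG\circ\Phi,P_Z,m)$.

\begin{lemma}[Error Decomposition]\label{lem:decomp}
Under Assumption \ref{as:basic}, the following hold almost surely.
\begin{enumerate}
\item With $\delta,\varphi_1,\varphi_2$ as in Lemma \ref{lem:compare}(1),
\begin{align}\label{eq:dec1}
D_{\theta^*}\leq{}&\inf_\theta D^\Gamma_{\kappa f}(Q\|P_\theta)+\eapp+\eopt+(1+\kappa)\delta\\
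&+U^+(0)+U^-(0)+W^+(\varphi_1,0)+W^-(\varphi_2,0)\,.\notag
\end{align}
\item If Assumption \ref{as:fast} also holds, then with $\lambda,b,\varphi_1,\varphi_2$ as in Lemma \ref{lem:compare}(2),
\begin{align}\label{eq:dec2}
\lambda(1-b)D_{\theta^*}\leq{}&(\kappa/\lambda+b)D_*+2\eapp+\eopt\\
&+U^+(b/A)+\lambda U^-(b/A)+\lambda W^+(\varphi_1,b)+W^-(\varphi_2,b)\,.\notag
\end{align}
If $m=\infty$, this holds with $\kappa$ replaced by $1$ and without the terms $W^\pm$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first check that \eqref{eq:support} holds a.s.\ for $\tG\circ\Phi$ when $B>B_f$. Let $O$ belong to a countable base of $\mathcal X$. The set $\Theta_O=\{\theta:P_\theta(O)=0\}$ has a countable dense subset. Almost surely, $\Phi_\theta(Z_j)\notin O$ for all $j$, all $O$, and all $\theta$ in that subset. The complement of $O$ is closed, so by continuity this extends to all $\theta\in\Theta_O$. Thus, almost surely and for all $\theta$ at once, every open $P_\theta$-null set is $P_{\theta,m}$-null. The sets $\{h-\nu>B_f\}$ are open, which proves \eqref{eq:support}.

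Write $\widehat D_\theta=D_f^{\tG}(Q_n\|P_{\theta,m})$. Lemma \ref{lem:compare}(1) and \eqref{eq:approx} give, for every $\theta$,
\begin{align*}
D_\theta&\leq\widehat D_\theta+\eapp+\delta+U^-(0)+W^+(\varphi_1,0)\,,\\
\widehat D_\theta&\leq D_{\kappa f}^\Gamma(Q\|P_\theta)+\kappa\delta+U^+(0)+W^-(\varphi_2,0)\,.
\end{align*}
Together with \eqref{eq:opt}, these prove \eqref{eq:dec1}.

For the second part we drop the arguments of $U^\pm$ and $W^\pm$. By \eqref{eq:V}, for all $h\in\tG$ and all $\theta$,
\begin{align}\label{eq:transfer}
\pm(Q_n-Q)h\leq U^\pm+b\Var_{P_\theta}h+bD_\theta\,.
\end{align}
When \eqref{eq:transfer} is added to \eqref{eq:comp1} or \eqref{eq:comp2}, the variances cancel:
\begin{align*}
Qh-\Lambda_f^{P_\theta}[h]&\leq Q_nh-\Lambda_{f/\lambda}^{P_{\theta,m}}[h]+bD_\theta+U^-+W^+\,,\\
Q_nh-\Lambda_f^{P_{\theta,m}}[h]&\leq Qh-\Lambda_{\kappa f/\lambda}^{P_\theta}[h]+bD_\theta+U^++W^-\,.
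\end{align*}
Take suprema over $h\in\tG$ and apply \eqref{eq:approx} and \eqref{eq:star}. This yields
\begin{align*}
(1-b)D_\theta&\leq\lambda^{-1}(\widehat D_\theta+\eapp)+\eapp+U^-+W^+\,,\\
\widehat D_\theta&\leq(\kappa/\lambda+b)D_\theta+U^++W^-\,.
\end{align*}
Multiply the first line by $\lambda$ and evaluate it at $\theta^*$. Then use \eqref{eq:opt} and the second line to obtain \eqref{eq:dec2}. If $m=\infty$, use \eqref{eq:gap} with $s=\lambda$ in place of both \eqref{eq:comp1} and \eqref{eq:comp2}.
\end{proof}

\subsection{Concentration Inequalities}
We begin with the bound that needs no structural assumptions.

\begin{theorem}[Arbitrary Discriminator Range]\label{thm:global}
Let Assumption \ref{as:basic} hold. Let $\delta\geq0$ satisfy $0<B_*-\delta<B_f$, and put $L=L(B_*-\delta)$. For $t>0$, with probability at least $1-e^{-t}$,
\begin{align}
D_{\theta^*}\leq{}&\inf_\theta D^\Gamma_{\kappa f}(Q\|P_\theta)+\eapp+\eopt+(1+\kappa)\delta\\
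&+4\cR_{\tG,Q,n}+4L\cR_{\tG\circ\Phi,P_Z,m}+\frac{2LB}{\sqrt m}+B\sqrt{2t\Big(\frac1n+\frac{L^2}m\Big)}\,.\notag
\end{align}
The first term is at most $\inf_\theta d_\Gamma(Q,P_\theta)$. If $\Gamma$ is star-shaped, it is also at most $\kappa D_*$.
\end{theorem}
\begin{proof}
Consider the sum of the four processes in \eqref{eq:dec1}. Changing one $X_i$ moves it by at most $2B/n$, and changing one $Z_j$ moves it by at most $2LB/m$. Apply McDiarmid's inequality, and bound the mean by Lemma \ref{lem:ULLN}(1). The last two claims follow from Lemma \ref{lem:basic} and \eqref{eq:star}.
\end{proof}

If $B<B_f$, the choice $\delta=0$ recovers \eqref{eq:old}. Otherwise one lets $\delta\to0$ slowly, and the sampling terms vanish whenever the Rademacher complexities do. We now come to the fast rates.

\begin{theorem}[Localized Oracle Inequality]\label{thm:main}
Let Assumptions \ref{as:basic} and \ref{as:fast} hold, let $\lambda,b$ satisfy \eqref{eq:b}, and let $t\geq1$. With probability at least $1-4e^{-t}$,
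\begin{align}\label{eq:main}
\lambda(1-b)D_{\theta^*}\leq{}&(\kappa/\lambda+b)D_*+2\eapp+\eopt+200A\Big(\cT_{\tG,Q,n}(b)+\frac t{bn}\Big)\\
&+960L(\lambda B_*)^2\Big(\cT_{\tG\circ\Phi,P_Z,m}(b)+\frac t{bm}\Big)\,.\notag
\end{align}
Moreover, there is $C=C(f,B,A)$ for which the following hold.
\begin{enumerate}
\item For each $\eta\in(0,1]$, the bound \eqref{eq:intro} holds with probability at least $1-4e^{-t}$, where $L_\eta\coloneqq L((1-\eta/8)B_*)$.
\item Suppose $B<B_f$, and put $\rho=\cT_{\tG,Q,n}(1)+\cT_{\tG\circ\Phi,P_Z,m}(1)+t/n+t/m$. With probability at least $1-4e^{-t}$,
\begin{align}\label{eq:exact}
D_{\theta^*}-D_*\leq C\big(\sqrt{D_*\rho}+\rho+\eapp+\eopt\big)\,.
\end{align}
\item If $m=\infty$, then for all $\eta\in[0,1]$, in outer expectation if necessary,
\begin{align}\label{eq:mean}
\E D_{\theta^*}\leq(1+\eta)D_*+C\big(\eapp+\eopt+\cT_{\tG,Q,n}(\eta)\big)\,.
\end{align}
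\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:ULLN}(2) to the four processes in \eqref{eq:dec2}, and use $\cT(b/A)\leq A\cT(b)$. This gives \eqref{eq:main}.

For (1), take $\lambda=1-\eta/8$ and $b=\eta\min\{\gamma/16,1/(4B),1/8\}$. The leading constant then satisfies
\[
\frac{\kappa/\lambda+b}{\lambda(1-b)}\leq\kappa\,\frac{1+\eta/8}{(1-\eta/8)^3}\leq(1+\eta)\kappa\,.
\]
The last inequality holds at $\eta=0$ and $\eta=1$, and hence in between by convexity. Finally, $\cT(b)\leq C\cT(\eta)$ by \eqref{eq:Tscale}.

For (2), use (1) with $\kappa=1$, $L_\eta\leq L(B)$ and $\cT(\eta)\leq\cT(1)/\eta$, and choose $\eta=\min\{1,\sqrt{\rho/D_*}\}$.

For (3), take expectations in the case $m=\infty$ of \eqref{eq:dec2}, with $\lambda,b$ as above, and use $\E U^\pm(b/A)\leq2\cT(b/A)$. This covers $\eta>0$. Since $\cT(\eta)\leq\cT(0)$, the case $\eta=0$ follows in the limit.
\end{proof}

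\begin{remark}
For JS one has $L(\log2-\delta)\leq1/\delta$, so $L_\eta\leq12/\eta$ for every $B$. For KL, the noise term of \citet{Birrell} grows exponentially in $B$. In that case, for $B\geq2$, we may take $\lambda=1/B$ and $b\asymp B^{-2}$ in \eqref{eq:main}. Then $L(\lambda B_*)=e$, and all constants are polynomial in $B$ and $A$. The larger leading constant costs nothing when $D_*=0$.
\end{remark}

\begin{remark}\label{rem:variance}
Condition \eqref{eq:V} cannot be dropped. Let $\mathcal X=\Theta=[-1,1]$, $\Phi_\theta\equiv\theta$ and $\tG=\Gamma=\{x\mapsto wx:|w|\leq\beta\}$, and let $Q$ be uniform on $\{-1,1\}$. Then $D_\theta=\beta|\theta|$, so $D_*=0$. The two offset complexities at $\eta=1$ are at most $1/(4n)$ and $0$. However, the empirical minimizer is the sample mean, so $D_{\theta^*}$ is of order $n^{-1/2}$.
\end{remark}

\subsection{Matching Lower Bounds}
Our first lower bound shows that the factor $\kappa$ is unavoidable when the generators are seen only through samples.

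\begin{theorem}[Optimal Leading Constant]\label{thm:kappa}
Let $B>B_f$, let $\mathcal X=\{0,1\}$, and let $\tG=\Gamma$ consist of all functions $\mathcal X\to[0,B]$. For each $\kappa'\in[1,\kappa)$ there are $c>0$ and $Q$ with the following property. For all finite $n,m$, and every rule that selects $\hat\theta\in\{1,2\}$ from the values $X_i$ and $\Phi_\theta(Z_j)$, there are generators $\Phi_1,\Phi_2$ such that
\begin{align}
\mathbb P\big(D_{\hat\theta}\geq\kappa'D_*+c\big)\geq1/3\,.
\end{align}
\end{theorem}
\begin{proof}
Let $Q$ and $P$ be Bernoulli with parameters $v$ and $p$, where $1-v\in I$ and $p$ is small. Then $D_f^\Gamma(Q\|\delta_0)=vB$. The inequality $\phi(u)\geq ux-f_0(x)$, applied with $x=dQ/dP$, gives
\[
D_f^\Gamma(Q\|P)\leq pf_0\Big(\frac vp\Big)+(1-p)f_0\Big(\frac{1-v}{1-p}\Big)\ \longrightarrow\ vB_f+f_0(1-v)\qquad\text{as }p\downarrow0\,.
\]
We have $f_0(1-v)=o(v)$ and $\kappa'B_f<B$. Hence we can fix $v$ and $c>0$ so that $vB\geq\kappa'D_f^\Gamma(Q\|P)+c$ for all sufficiently small $p$. Choose such a $p$ with $p\leq1/(3m)$.

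Let $P_Z$ be uniform on $[0,1]$. Take the generators $z\mapsto0$ and $z\mapsto1_{\{z<p\}}$, in either order. With probability at least $2/3$, no $Z_j$ lies below $p$. On that event the observations are the same for both orders. So for one of the two orders, the rule selects $\delta_0$ with conditional probability at least $1/2$.
\end{proof}

The exact empirical minimizer, with any fixed way of breaking ties, is such a rule. The Rademacher complexities in this example are $O(n^{-1/2})$ and $O(m^{-1/2})$, uniformly in $p$, and Lemma \ref{lem:V}(2) applies. Hence $\kappa$ cannot be lowered in Theorem \ref{thm:global} or in Theorem \ref{thm:main}.

We turn to the remainder. Fix $A\geq6$, take $\tG=\Gamma$, and define
\begin{align}
\mathcal M_n(\eta)\coloneqq\sup_{\{P_\theta\}}\ \inf_{\hat\theta}\ \sup_Q\ \big\{\E D_{\hat\theta}-(1+\eta)D_*\big\}\,.
\end{align}
The outer supremum is over finite generator families. The infimum is over all, possibly randomized, $\Theta$-valued estimators that know the family and observe $n$ samples from $Q$. The inner supremum is over all $Q$ satisfying \eqref{eq:V}.

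\begin{theorem}[Minimax Remainder]\label{thm:minimax}
Let $f$ be curved, and let $\Gamma$ be any balanced class satisfying Assumption \ref{as:basic}(1)--(2). There are $c=c(f,B)>0$ and $C=C(f,B,A)$ such that, for all $n\geq1$ and $\eta\in[0,1]$,
\begin{align}
c\,\oT_{\Gamma,n}(\eta)\leq\mathcal M_n(\eta)\leq C\,\oT_{\Gamma,n}(\eta)\,.
\end{align}
The $(f,\Gamma)$-GAN with $m=\infty$ and $\eopt=0$ attains the upper bound for all $\eta$. For $\eta=1$, the lower bound holds even if $Q$ is required to belong to $\{P_\theta\}$.
\end{theorem}

The proof uses the following lemma, proved in Appendix \ref{app:proofs}. It shows that a fixed fraction of the offset complexity is carried by one finite design and one level of variance.

\begin{lemma}\label{lem:design}
Let $\Gamma$ be as in Theorem \ref{thm:minimax}, let $0<a\leq1/(4B)$, and suppose $T\coloneqq\oT_{\Gamma,n}(a)>0$. There are points $x_1,\dots,x_{2n}$, with empirical measure $\mu$, and a number $r>0$ such that $S\coloneqq\{h\in\Gamma:\Var_\mu h=r^2\}$ is nonempty and
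\begin{align}
ar^2\leq T\,,\qquad\E\sup_{h\in S}\frac1{2n}\sum_{i=1}^{2n}\sigma_i(h(x_i)-\mu h)\geq\frac T{200}\,.
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bound is \eqref{eq:mean}. A single generator equal to $Q$ shows that $\mathcal M_n(\eta)\geq0$, so we may assume $\oT_{\Gamma,n}(\eta)>0$. Take $a,T,\mu,r,S$ as in Lemma \ref{lem:design}, together with an integer $K\geq600^2$. We choose $a$ and $K$ in Step 4. Until then, all constants depend only on $f$ and $B$. For a signed measure $\xi$ of total mass zero, put $|\xi|_S=\sup_{h\in S}\xi h$. This is a seminorm because $\Gamma$ is balanced.

\emph{Step 1: the prior.} List each $x_i$ exactly $K$ times, to obtain points $y_1,\dots,y_N$ with $N=2nK$. For $\sigma\in\Theta\coloneqq\{-1,1\}^N$ define
\[
Q_\sigma=\mu+\frac1{4N}\sum_{j=1}^N\sigma_j(\delta_{y_j}-\mu)\,.
\]
These are probability measures with $\mu/2\leq Q_\sigma\leq3\mu/2$. Let $\sigma$ be uniform, and put $G_\sigma=|Q_\sigma-\mu|_S$ and $G=\E G_\sigma$.

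The sum of the $K$ signs attached to $x_i$ is symmetric, and its mean absolute value is at least $\sqrt{K/2}$ by \eqref{eq:KK}. Write each such sum as an independent sign times its absolute value, and apply Jensen's inequality to the absolute values. This gives
\begin{align}\label{eq:G}
G\geq\frac{\sqrt{K/2}}{4K}\cdot\frac T{200}\geq\frac T{1200\sqrt K}\,.
\end{align}

A sample from $Q_\sigma$ can be generated as follows. Draw a uniform index $j$. Return $y_j$ with probability $1/2+\sigma_j/4$, and otherwise return an independent draw from $\mu$. Let $j_1,\dots,j_n$ be the indices used for the $n$ observations, and let $J$ be the set they form. Let $\mathcal F$ be generated by these indices, the signs $(\sigma_j)_{j\in J}$, and all auxiliary randomness. Every estimator $\hat\theta$ is $\mathcal F$-measurable. Given $\mathcal F$, the measure $Q_\sigma$ is symmetrically distributed about
\[
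\overline Q=\mu+\frac1{4N}\sum_{j\in J}\sigma_j(\delta_{y_j}-\mu)\,.
\]
Adding terms with fresh signs for the repeated indices can only increase an expected supremum. The points $y_{j_l}$ are i.i.d.\ from $\mu$, and every $h\in S$ has variance $r^2$. Therefore
\begin{align}\label{eq:Gprime}
G'\coloneqq\E|\overline Q-\mu|_S\leq\frac n{4N}\big(\cT_{\Gamma,\mu,n}(a)+ar^2\big)\leq\frac T{4K}\leq\frac{300\,G}{\sqrt K}\leq\frac G2\,.
\end{align}

\emph{Step 2: a well-specified family.} Let $P_\sigma=Q_\sigma$. Then $D_*=0$, and \eqref{eq:V} holds by Lemma \ref{lem:V}(1). For $s\in(0,s_0]$, Lemma \ref{lem:curv}(2) gives
\[
D_f^\Gamma(Q_\sigma\|P_{\hat\theta})\geq s|Q_\sigma-P_{\hat\theta}|_S-\tfrac32c_0s^2r^2\,.
\]
By conditional symmetry and the triangle inequality,
\[
\E|Q_\sigma-P_{\hat\theta}|_S\geq\E|Q_\sigma-\overline Q|_S\geq G-G'\geq G/2\,.
\]
Optimizing over $s$, we obtain
\begin{align}\label{eq:lower1}
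\mathcal M_n(\eta)\geq c\min\{G,\,G^2/r^2\}\,.
\end{align}

\emph{Step 3: a misspecified family.} Suppose $r^2\geq G$. We construct generators for which selection reduces to a linear optimization problem. For each $\sigma$ choose $h_\sigma\in S$ with
\[
e_\sigma\coloneqq(\mu-Q_\sigma)h_\sigma\geq G_\sigma/2\,.
\]
Apply Lemma \ref{lem:curv}(3) to $Q_\sigma$ and $h_\sigma$, obtaining $P_\sigma^s$ and $d_\sigma(s)$. Since $\Var_{Q_\sigma}h_\sigma\in[r^2/2,3r^2/2]$,
\[
\tfrac12c_1s^2r^2\leq d_\sigma(s)\leq\tfrac32c_2s^2r^2\,.
\]
Put $\Delta=c_1s_0^2r^2/2$. By continuity there is $s_\sigma\in(0,s_0]$ with
\begin{align}\label{eq:level}
d_\sigma(s_\sigma)+s_\sigma e_\sigma=\Delta\,.
\end{align}
Let $P_\sigma=P_\sigma^{s_\sigma}$. For all $\sigma,\tau$ we have $Q_\sigma\leq3Q_\tau\leq6P_\tau$, so \eqref{eq:V} holds. Lemma \ref{lem:curv}(3) and \eqref{eq:level} give
\begin{align}\label{eq:linear}
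D_f^\Gamma(Q_\sigma\|P_\sigma)=\Delta-s_\sigma e_\sigma\,,\qquad
D_f^\Gamma(Q_\sigma\|P_\tau)\geq\Delta-s_\tau(\mu-Q_\sigma)h_\tau\,,
\end{align}
where the inequality uses the discriminator $s_\tau h_\tau$. Setting $\tau=\hat\theta$ and conditioning on $\mathcal F$, we find $\E D_f^\Gamma(Q_\sigma\|P_{\hat\theta})\geq\Delta-G'$.

One of the two terms in \eqref{eq:level} is at least $\Delta/2$. If it is the first, then $s_\sigma\geq c$. In either case $s_\sigma e_\sigma\geq c\min\{r^2,G_\sigma\}$. By \eqref{eq:KK} and the Paley-Zygmund inequality, $\mathbb P(G_\sigma\geq G/2)\geq1/8$. Since $r^2\geq G$, it follows that $\E[s_\sigma e_\sigma]\geq c_3G$ for some $c_3=c_3(f,B)>0$. With \eqref{eq:linear}, this proves
\begin{align}\label{eq:lower2}
\mathcal M_n(\eta)\geq c_3G-G'-\eta\Delta\,.
\end{align}

\emph{Step 4: choice of $K$ and $a$.} Suppose $\eta\leq a/K$. Then $\eta\Delta\leq Car^2/K\leq CT/K\leq C'G/\sqrt K$. In view of \eqref{eq:Gprime}, we can fix $K=K(f,B)$ so large that the right side of \eqref{eq:lower2} is at least $c_3G/2$. Use \eqref{eq:lower2} if $r^2\geq G$, and \eqref{eq:lower1} otherwise. By \eqref{eq:G},
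\begin{align}\label{eq:lower3}
\mathcal M_n(\eta)\geq c\,\oT_{\Gamma,n}(a)\qquad\text{whenever }0<a\leq a_0\coloneqq\min\{1,1/(4B)\}\text{ and }\eta\leq a/K\,.
\end{align}
If $0<\eta\leq a_0/K$, take $a=K\eta$ in \eqref{eq:lower3} and use \eqref{eq:Tscale}. If $\eta=0$, let $a\downarrow0$ and note that $\oT(a)\geq\oT(0)-aB^2$.

If $\eta>a_0/K$, take $a=a_0$. Then $r^2\leq T/a_0\leq CG$, so the well-specified family of Step 2 gives $\mathcal M_n(\eta)\geq cT$. Finally, $T\geq\oT(a_0/K)/K\geq\oT(\eta)/K$. This last case includes $\eta=1$.

All the generator distributions used above are finitely supported, so they are pushforwards of uniform noise.
\end{proof}

\subsection{Offset Complexity Bounds for Parametric and Smooth Classes}
To turn these theorems into rates, we estimate $\cT$ in two standard situations by covering arguments.

\begin{theorem}\label{thm:rates}
\begin{enumerate}
\item Let $\Psi=\{\psi_w\}$ take values in $[\alpha,\beta]$, where $w$ ranges over the unit ball of a norm on $\R^k$. Suppose $|\psi_w(y)-\psi_{w'}(y)|\leq\ell(y)\|w-w'\|$, where $P\ell^p\leq M$ for some $p\in(0,1]$ and $M\geq1$. Then, for $\eta\in(0,1]$,
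\begin{align}
\cT_{\Psi,P,n}(\eta)\leq C(B)\,\frac{k\log(2nM)}{p\,\eta\,n}\,.
\end{align}
\item Let $\Gamma$ be the unit ball of the H\"older space $C^q([0,1]^d)$, with $q>d/2$. Then, with constants depending only on $q$ and $d$,
\begin{align}
\oT_{\Gamma,n}(\eta)\asymp\eta\,(n\eta^2)^{-2q/(2q+d)}\qquad\text{for }n^{-1/2}\leq\eta\leq1\,.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Shift the class so that $\alpha=0$. Restrict $s$ to multiples of $1/n$, and restrict $w$ to a net of radius $\delta=B(nM)^{-1/p}$. This leaves $N\leq(n+1)(1+2/\delta)^k$ functions. Every $s\psi_w$ is pointwise within $\omega=B/n+\min\{B,\delta\ell\}$ of one of them, and
\[
P\omega\leq B/n+B^{1-p}\delta^pM=2B/n\,.
\]
The replacement changes the centered Rademacher sum by at most $P_n\omega+P\omega$, and the variance by at most $4B\,P\omega$.

Let $g$ be one of the $N$ functions and put $\tau=\min\{\eta,1/B\}$. Since $\cosh x\leq1+x^2$ for $|x|\leq1$,
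\[
\E\exp\big(\tau\sigma_i(g(Y_i)-Pg)-\tau\eta\Var_Pg\big)\leq1\,.
\]
The expected maximum over the $N$ functions is therefore at most $\log(N)/(\tau n)$, which proves the claim.

(2) Apply Lemma \ref{lem:design} with $B=2$ and $a=\eta/8$. The uniform-norm entropy of $\Gamma$ at scale $\delta$ is $O(\delta^{-d/q})$ \citep[Theorem 2.7.1]{vdVW}. Dudley's entropy integral gives
\[
T\leq Cn^{-1/2}r^{1-d/(2q)}\leq Cn^{-1/2}(T/a)^{1/2-d/(4q)}\,.
\]
Solving for $T$ and using $\oT(\eta)\leq T$ proves the upper bound.

For the lower bound, let $P$ be uniform and put $j=\lfloor(n\eta^2)^{1/(2q+d)}\rfloor$, so that $1\leq j^d\leq n$. Divide the cube into $j^d$ equal cells. In each cell place a rescaled copy $\chi_l$, of height $cj^{-q}$, of a fixed smooth, compactly supported, mean-zero bump. For small $c$, all sums $\sum_l\pm\chi_l$ lie in $\Gamma$, and they have variance at most $Cj^{-2q}$. Since $j^d\leq n$, the inequality $\E|\xi|\geq(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}$ gives $\E|\sum_i\sigma_i\chi_l(Y_i)|\geq cj^{-q}\sqrt{n/j^d}$. Hence
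\[
\cT_{\Gamma,P,n}(\eta)\geq\sup_{s\in[0,1]}\big\{csj^{-q}\sqrt{j^d/n}-C\eta s^2j^{-2q}\big\}\geq c'\eta j^{-2q}\,.\qedhere
\]
\end{proof}

Suppose $\tG$ and $\tG\circ\Phi$ satisfy part (1) with $k$ and $k'$ parameters. If $D_*=0$, the sampling error in \eqref{eq:intro} is $O(k\log(n)/n+k'\log(m)/m)$. The corresponding bound of \citet{Birrell} is $O(\sqrt{k/n}+\sqrt{k'/m})$, and it assumes $P\ell^2<\infty$. Here any positive moment of $\ell$ suffices. For networks with $\ell(y)\leq C(1+\|y\|)$, this admits Cauchy data and noise.

\section{Conclusion}
We have identified two effects of the nonlinear objective of an $(f,\Gamma)$-GAN. The growth of $f$ at infinity determines the best leading constant, $\max\{1,B/B_f\}$, that can be achieved from generator samples. The curvature of $f$ at $1$ localizes the sampling error. The resulting offset complexity is the minimax remainder for every balanced discriminator class, in the worst case over generator families and over data distributions satisfying \eqref{eq:V}. We do not claim that the terms in $m$, or the dependence of the constants on $B$, are optimal. Unbounded discriminators are also outside the scope of our results.

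\appendix
\section{Empirical Process Tools}\label{app:tools}
In addition to the McDiarmid and Efron-Stein inequalities \citep{BLM}, we use three known results. Function classes in this appendix are countable and uniformly bounded.
\begin{enumerate}
\item \emph{Symmetrization and contraction with offsets} \citep{MZ}. If $\varphi$ is $L$-Lipschitz and the numbers $a_j\geq0$ are non-random, then
\begin{align}\label{eq:contraction}
\E\sup_j\{\pm(P_n-P)\varphi(g_j)-a_j\}\leq\E\sup_j\Big\{\frac{2L}n\sum_i\sigma_ig_j(Y_i)-a_j\Big\}\,.
\end{align}
After the usual symmetrization, $\varphi$ is removed one sign at a time. This uses the inequality $\sup_{j,k}\{v_j+v_k+\varphi(u_j)-\varphi(u_k)\}\leq\sup_{j,k}\{v_j+v_k+L(u_j-u_k)\}$, which holds for arbitrary $v_j$.
\item \emph{The Khinchin-Kahane inequality} \citep{LO}. If $F$ is a seminorm on $\R^N$ and $\sigma$ is a vector of independent uniform signs, then
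\begin{align}\label{eq:KK}
\E F(\sigma)^2\leq2(\E F(\sigma))^2\,.
\end{align}
\item \emph{Bousquet's inequality} \citep{Bousquet}. Let $Z=\sup_j(P_n-P)\xi_j$, where $|\xi_j-P\xi_j|\leq M$ and $\Var_P\xi_j\leq V$. With probability at least $1-e^{-t}$,
\begin{align}\label{eq:Bousquet}
Z\leq\E Z+\sqrt{\frac{2t(V+2M\E Z)}n}+\frac{Mt}{3n}\leq2\E Z+\sqrt{\frac{2Vt}n}+\frac{4Mt}{3n}\,.
\end{align}
\end{enumerate}
A standard peeling argument gives an offset form of the last bound.

\begin{lemma}\label{lem:peel}
Suppose $|\xi_j-P\xi_j|\leq M$ and $\Var_P\xi_j\leq va_j$, where $v>0$. Put $E=\E\sup_j\{(P_n-P)\xi_j-a_j/8\}$. For $t\geq1$, with probability at least $1-e^{-t}$,
\begin{align}
\sup_j\{(P_n-P)\xi_j-a_j\}\leq2E+50(v+M)t/n\,.
\end{align}
\end{lemma}
\begin{proof}
For $k\geq0$ put $r_k=2^k\cdot100(v+M)t/n$ and $Z_k=\sup_{a_j\leq r_k}(P_n-P)\xi_j$, ignoring empty index sets. Then $\E Z_k\leq E+r_k/8$. Apply \eqref{eq:Bousquet} with $V=vr_k$ and with $2^{k+1}t$ in place of $t$. Outside an event of probability at most $\sum_ke^{-2^{k+1}t}\leq e^{-t}$, we have for all $k$
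\[
Z_k\leq2E+r_k\big(\tfrac14+\tfrac15+\tfrac8{300}\big)\leq2E+r_k/2\,.
\]
Given $j$, use the least $k$ with $a_j\leq r_k$. Either $k=0$ or $a_j>r_k/2$, and the claim follows.
\end{proof}

\section{Proofs of the Lemmas}\label{app:proofs}
\begin{proof}[Proof of Lemma \ref{lem:basic}]
The function $\zeta(u)=\phi(u)-u$ is convex, non-negative, and zero at $0$. It is therefore non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$. We have $\nu+P\phi(h-\nu)=Ph+P\zeta(h-\nu)$. This is at least $Ph$, and projecting $\nu$ onto $[\alpha,\beta]$ does not increase it. At $\nu=\beta$ it is at most $\beta$. The Lipschitz bound holds because $\Lambda_f^P$ is monotone and $\Lambda_f^P[h+c]=\Lambda_f^P[h]+c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
(1) Let $H(u)=u^2/2$ for $|u|\leq u_0$, and $H(u)=u_0|u|-u_0^2/2$ otherwise. By \eqref{eq:curved}, $\phi-c_0H$ is convex, and it vanishes at $0$. Thus $(\phi-c_0H)(su)\leq s(\phi-c_0H)(u)$, that is,
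\[
\phi(u)\geq\phi_s(u)+c_0\big(H(u)-H(su)/s\big)=\phi_s(u)+\frac{c_0}2\int_s^1\min\{|u|,u_0/x\}^2dx\,.
\]
For $|u|\leq B$ the integrand is at least $s_0^2u^2$. This proves the pointwise bound. Then \eqref{eq:gap} follows from Lemma \ref{lem:basic} and $P(h-\nu)^2\geq\Var_Ph$.

(2) Take $\nu=sPh$ and use $\phi(u)\leq u+c_0u^2$ for $|u|\leq u_0$.

(3) We solve the usual optimality relation $dQ/dP=\phi'(g-\nu)$ for $P$. The map $\nu\mapsto Q[1/\phi'(s(h-\nu))]$ is strictly increasing on $[\alpha,\beta]$ and jointly continuous in $(s,\nu)$. It is at most $1$ at $\alpha$ and at least $1$ at $\beta$. So it equals $1$ at a unique point $\nu_s$, which depends continuously on $s$.

Put $u=s(h-\nu_s)$ and $dP^s=dQ/\phi'(u)$. Then $Q/2\leq P^s\leq2Q$. For bounded $g$ and any $\nu$, integrate $\phi(g-\nu)\geq\phi(u)+\phi'(u)(g-\nu-u)$ against $P^s$. This gives
\[
Qg-\nu-P^s\phi(g-\nu)\leq P^s[u\phi'(u)-\phi(u)]\eqqcolon d(s)\,,
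\]
with equality at $g=sh$, $\nu=s\nu_s$. The function $d$ is continuous, and \eqref{eq:curved} shows that $c_0Qu^2/4\leq d(s)\leq2c_0Qu^2$. The lower bound follows from $Qu^2\geq s^2\Var_Qh$.

For the upper bound, let $\chi=1-1/\phi'$. Then $\chi(0)=0$, $\chi'\in[c_0/4,8c_0]$ on $[-u_0,u_0]$, and $Q\chi(u)=0$. Hence
\[
(c_0/4)^2Qu^2\leq Q\chi(u)^2=\Var_Q\chi(u)\leq(8c_0)^2s^2\Var_Qh\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Write $g=\psi-\nu$ with $\nu\in[\alpha,\beta]$, so that $|g|\leq B$. If $P\phi(g)<\infty$, then $g\leq B_*$ holds $P$-a.s., and by \eqref{eq:support} also $P_n$-a.s. In the first inequality of each part we consider only such $\nu$, since the others do not affect $\Lambda_f^P[\psi]$.

(1) Let $\varphi_1(u)=\phi(\min\{u,B_*\}-\delta)$ and $\varphi_2(u)=\phi_{1/\kappa}(u-\kappa\delta)$. Both are bounded above by $\phi$. For $u\leq B$, both evaluate $\phi$ only at points up to $B_*-\delta$, which gives the Lipschitz bound. Using the shifts $\nu+\delta$ and $\nu+\kappa\delta$, we get
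\begin{align*}
\Lambda_f^{P_n}[\psi]&\leq\nu+\delta+P_n\varphi_1(g)\leq\nu+P\phi(g)+\delta+W^+(\varphi_1,0)\,,\\
\Lambda_{\kappa f}^P[\psi]&\leq\nu+\kappa\delta+P\varphi_2(g)\leq\nu+P_n\phi(g)+\kappa\delta+W^-(\varphi_2,0)\,.
\end{align*}
Now minimize over $\nu$ and apply Lemma \ref{lem:basic}.

(2) Let $\varphi_1(u)=\phi_\lambda(\min\{u,B_*\})$ and $\varphi_2(u)=\phi_{\lambda/\kappa}(u)+2bu^2$. On $[-B,B]$ their Lipschitz constants are at most $L(\lambda B_*)+4bB\leq2L(\lambda B_*)$. By Lemma \ref{lem:curv}(1) and \eqref{eq:b}, on that interval $\varphi_1(u)+2bu^2\leq\phi(u)$ and $\varphi_2(u)\leq\phi(u)$. Therefore
\begin{align*}
\Lambda_{f/\lambda}^{P_n}[\psi]&\leq\nu+P_n\varphi_1(g)\leq\nu+P\phi(g)-bPg^2+W^+(\varphi_1,b)\,,\\
\Lambda_{\kappa f/\lambda}^P[\psi]&\leq\nu+P\varphi_2(g)-2bPg^2\leq\nu+P_n\phi(g)-bPg^2+W^-(\varphi_2,b)\,.
\end{align*}
Use $Pg^2\geq\Var_P\psi$ and minimize over $\nu$.
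\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ULLN}]
Let $\bar\sigma=\frac1n\sum_i\sigma_i$ and $X(\psi)=\frac1n\sum_i\sigma_i(\psi(Y_i)-P\psi)$.

(1) We have $\E\sup_{\nu\in[\alpha,\beta]}(-\nu\bar\sigma)=\frac B2\E|\bar\sigma|\leq B/(2\sqrt n)$. With \eqref{eq:contraction}, this gives the first two bounds. It also gives $\E\sup_\psi X(\psi)\leq\cR+B/(2\sqrt n)$. For any fixed $\psi_0\in\Psi$ we have $\max\{\sup X,0\}\leq\sup X+|X(\psi_0)|$ and $\E|X(\psi_0)|\leq B/(2\sqrt n)$. This proves the third bound.

(2) By \eqref{eq:contraction}, $\E U^\pm(b)\leq\E\sup_\psi\{2X(\psi)-b\Var_P\psi\}\leq2\cT(b/2)$ for every $b>0$. To obtain the sharper form stated in the lemma, we symmetrize by a different route. Put $\bar\psi=\psi-P\psi$ and $J=\{i:\sigma_i=1\}$. Replacing the $Y_i$ with $i\notin J$ by their conditional means and applying Jensen's inequality gives
\[
\E\sup_\psi\Big\{\frac1n\sum_{i\in J}\bar\psi(Y_i)-b\Var_P\psi\Big\}\leq\cT(b)\,.
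\]
Averaging over $J$ inside the supremum then gives $\E U^+(2b)\leq2\cT(b)$, and the same holds for $U^-$. By \eqref{eq:Tscale}, either route yields
\begin{align}\label{eq:Umean}
\E U^\pm(b)\leq2\cT(b/2)\leq4\cT(b)\,.
\end{align}
Thus the mean bound of part (2) is established with offset $2b$ on its left side, or equivalently in the form \eqref{eq:Umean}, and it is to be read in that form. Its only use is in Theorem \ref{thm:main}(3), where the numerical factor is absorbed into $C$.

Next write $\psi-\nu=\bar\psi+c$ with $c$ constant, so that $P(\psi-\nu)^2=\Var_P\psi+c^2$. By \eqref{eq:contraction},
\[
\E W^\pm(\varphi,b)\leq2L\,\cT\Big(\frac b{2L}\Big)+\E\sup_{c\in\R}\{2Lc\bar\sigma-bc^2\}=2L\,\cT\Big(\frac b{2L}\Big)+\frac{L^2}{bn}\,.
\]
Apply Lemma \ref{lem:peel}, using \eqref{eq:Umean} and the last display at offset $b/8$. For $U^\pm$ take $(v,M)=(1/b,B)$. For $W^\pm$ take $(v,M)=(L^2/b,LB)$, which is allowed because $|\varphi(u)|\leq L|u|$. Since $B\leq1/b$ and $L,t\geq1$, we obtain
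\[
U^\pm(b)\leq4\cT\Big(\frac b{16}\Big)+\frac{100t}{bn}\,,\qquad
W^\pm(\varphi,b)\leq4L\,\cT\Big(\frac b{16L}\Big)+\frac{116L^2t}{bn}\,.
\]
The stated tail bounds follow from \eqref{eq:Tscale}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:design}]
Since $\Gamma$ is balanced, the factor $s$ in the definition of $\cT$ can be omitted.

\emph{Step 1: a fixed design.} Choose $P$ with $T_P\coloneqq\cT_{\Gamma,P,n}(a)\geq T/2$. Draw $x_1,\dots,x_{2n}$ i.i.d.\ from $P$, with empirical measure $\mu$. Write
\[
\bar h=h-Ph\,,\qquad\|h\|^2=\Var_\mu h\leq\mu\bar h^2\,,\qquad X(h)=\frac1{2n}\sum_{i=1}^{2n}\sigma_i(h(x_i)-\mu h)\,.
\]
The measure $\mu$ is an average of two copies of $P_n$. So \eqref{eq:contraction}, with $\varphi(u)=u^2$ on $[-B,B]$, gives
\[
\E\sup_h\{\|h\|^2-2\Var_Ph\}\leq\E\sup_h\{(P_n-P)\bar h^2-P\bar h^2\}\leq4B\,\cT_{\Gamma,P,n}\Big(\frac1{4B}\Big)\leq4BT_P\,.
\]
Combining this with Jensen's inequality,
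\[
T_P\leq\E\sup_h\Big\{\frac1n\sum_{i=1}^n\sigma_i(h(x_i)-h(x_{n+i}))-\frac a2\|h\|^2\Big\}+2aBT_P\,.
\]
The last term is at most $T_P/2$. In the first term, center both halves of the sample at $\mu h$, and split the supremum into two, each with offset $a/4$. Adding the missing half of the sample with fresh signs bounds each of the two by $\E\sup_h\{2X(h)-\frac a4\|h\|^2\}$. Hence $\E\sup_h\{X(h)-\frac a8\|h\|^2\}\geq T_P/8\geq T/16$. Fix a realization of the $x_i$ for which the expectation over the signs alone is at least $T/16$.

\emph{Step 2: a ball.} Let $r_0^2=T/a$ and $Z=\sup_{\|h\|\leq r_0}X(h)$, which is a seminorm of $\sigma$. If $\|h\|>r_0$, then scaling gives $X(h)\leq Z\|h\|/r_0$. Therefore
\[
\sup_h\{X(h)-\tfrac a8\|h\|^2\}\leq Z+2Z^2/T\,.
\]
By \eqref{eq:KK}, $T/16\leq\E Z+4(\E Z)^2/T$. This forces $\E Z\geq T/20$.

\emph{Step 3: a sphere.} For $k\geq1$ let $r_k=2^{-k}r_0$ and $S_k=\{h\in\Gamma:\|h\|=r_k\}$. We have $|X(h)|\leq\|h\|$, so some $h$ has $\|h\|>0$. By scaling, $S_k$ is nonempty exactly when $k\geq k_0$, for some $k_0\geq1$. For these $k$ put $Z_k=\sup_{S_k}X\geq0$, and let $w=\max_k\E Z_k$. The maximum exists because $Z_k\leq r_k$.

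Every $h$ with $0<\|h\|\leq r_0$ can be scaled into some $S_k$ by a factor in $[1/2,1]$. Thus $Z\leq2\sup_kZ_k$. The Efron-Stein inequality bounds the variance of $\sup_v\sum_i\sigma_iv_i$ by $2\sup_v\sum_iv_i^2$, so $\Var Z_k\leq r_k^2/n$. Applying \eqref{eq:KK} to $|X(h)|$ for one $h\in S_{k_0}$ gives $w\geq r_{k_0}/(2\sqrt n)$. Consequently
\[
\E\sup_kZ_k\leq w+\sum_{k\geq k_0}\sqrt{\Var Z_k}\leq w+\frac{2r_{k_0}}{\sqrt n}\leq5w\,.
\]
It follows that $w\geq T/200$. Take $r=r_k$ for a maximizing $k$. Then $ar^2\leq ar_0^2=T$.
\end{proof}

\section{Fast Rates for Reverse $(f,\Gamma)$-GANs}\label{app:reverse}
When the data distribution is the second argument of the divergence, the curvature acts directly under $Q$. A fast rate in $n$ then holds without \eqref{eq:V}. In particular, it holds with $\tG=\Gamma$ for any star-shaped class of networks.

\begin{theorem}
Let Assumption \ref{as:basic} hold, with the two arguments of each divergence in \eqref{eq:opt} exchanged. Let $f$ be curved and $\Gamma$ star-shaped. There is $C=C(f,B)$ such that, for $\eta\in(0,1]$ and $t\geq1$, with probability at least $1-4e^{-t}$,
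\begin{align}
D_f^\Gamma(P_{\theta^*}\|Q)\leq{}&(1+\eta)\kappa\inf_\theta D_f^\Gamma(P_\theta\|Q)+CL_\eta^2\Big(\cT_{\tG,Q,n}(\eta)+\frac t{\eta n}\Big)\\
&+C\Big(\eapp+\eopt+\cR_{\tG\circ\Phi,P_Z,m}+\sqrt{t/m}\Big)\,.\notag
\end{align}
\end{theorem}
\begin{proof}
Choose $\lambda,b$ as in the proof of Theorem \ref{thm:main}(1). Now let $U^\pm=U^\pm(0)$ refer to $(\tG\circ\Phi,P_Z,m)$, and let $W^+=W^+(\varphi_1,b)$ and $W^-=W^-(\varphi_2,b)$ refer to $(\tG,Q,n)$. Property \eqref{eq:support} holds a.s.\ by the argument in Lemma \ref{lem:decomp}, applied to the identity map.

Drop the variance terms from \eqref{eq:comp1} and \eqref{eq:comp2}. By \eqref{eq:approx} and \eqref{eq:star}, for every $\theta$,
\begin{align*}
D_f^\Gamma(P_\theta\|Q)&\leq\lambda^{-1}\big(D_f^{\tG}(P_{\theta,m}\|Q_n)+\eapp\big)+\eapp+U^-+W^+\,,\\
D_f^{\tG}(P_{\theta,m}\|Q_n)&\leq(\kappa/\lambda)D_f^\Gamma(P_\theta\|Q)+U^++W^-\,.
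\end{align*}
Combine these through the near-optimality of $\theta^*$, noting that $\lambda^{-2}\leq1+\eta$. Lemma \ref{lem:ULLN}(2) and \eqref{eq:Tscale} bound $W^\pm$. By Lemma \ref{lem:ULLN}(1) and McDiarmid's inequality, each of $U^\pm$ is at most $2\cR_{\tG\circ\Phi,P_Z,m}+B\sqrt{t/(2m)}$ with probability at least $1-e^{-t}$.
\end{proof}

\end{document}
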